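# The Leading Constant of Simple Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $n$ nodes of a complete graph even out $m$ indivisible tokens when, in every step, two random nodes split their joint load as equally as they can. From discrepancy at most $\Delta$, it is known that $O(n\log n+n\log\Delta)$ steps bring every load within $1$ of the rounded average. We determine the worst-case number of steps up to a factor $1+o(1)$, with probability $1-o(1)$, for every fractional part of $m/n$ and all $3\le\Delta\le\exp(n^{1/60})$. The upper bound also holds for larger $\Delta$. Let $\alpha$ be the distance from $m/n$ to the nearest integer. For $\alpha\ge1/4$ the answer is $\frac{n\ln n}{2(1-\alpha)}+2n\ln\Delta$. For $\alpha<1/4$ it is given by an explicit minimization in one variable.

## 1 Introduction

Suppose that $m$ tokens are placed on the $n$ nodes of a complete graph, with average load $\varnothing=m/n$. In each step two random nodes meet and divide their tokens into two shares that differ by at most one. The loads are *almost perfectly balanced* once they all lie within $1$ of $\lfloor\varnothing\rceil$, the integer nearest to $\varnothing$. Berenbrink, Friedetzky, Kaaser, and Kling [1] proved that with high probability this takes $O(n\log n+n\log\Delta)$ steps, where $\Delta$ bounds the initial load differences.

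We find the leading constant. Let $\lambda(p)=1-2^{1-p}$, and for $0<\gamma\le1$ define

$$
\tau(\gamma)=\begin{cases}\dfrac{\ln n}{\gamma}+4\ln\Delta&\text{if }\gamma\le 3/4,\\[2ex]
\min\left\{\dfrac{\ln n+p\ln\Delta}{\lambda(p)}\;:\;p\ge3,\ \lambda(p)\le\gamma\right\}&\text{if }\gamma>3/4.\end{cases}\tag{1}
$$

Put $\alpha=|\varnothing-\lfloor\varnothing\rceil|$. We show that, with probability $1-o(1)$, every initial load vector is almost perfectly balanced after $(1+o(1))\frac n2\tau(1-\alpha)$ steps. For $3\le\Delta\le\exp(n^{1/60})$ and every $\alpha$, some initial vectors need this long. In three ranges the formula simplifies:

| Range | Leading term of $\frac n2\tau(1-\alpha)$ |
|---|---|
| $\alpha\ge1/4$ | $\frac{n\ln n}{2(1-\alpha)}+2n\ln\Delta$ |
| $\alpha\le1/4$ and $\Delta\ge n^{0.753}$ | $\frac23n\ln n+2n\ln\Delta$ |
| $\Delta=n^{o(1)}$ | $\frac{n\ln n}{2(1-\alpha)}$ |

For $\alpha\ge1/\ln n$ we obtain the corresponding result for perfect balance, that is, discrepancy $1$.

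**Related Work.** The conference version of [1] notes that its bound is tight up to constant factors. The closest result to ours is due to Mocquard, Robin, Sericola, and Anceaume [2], who obtain explicit upper bounds for the same process from the quadratic potential and a coupling. In our notation their leading term is $n\ln n+2n\ln\Delta$, the best previous bound that we know of. This equals $\frac n2\tau(1/2)$, so our lower bound shows it to be optimal for half-integer averages. For polynomial $\Delta$, our upper bound has a strictly smaller leading constant whenever $\alpha$ is bounded away from $1/2$.

On general networks, Sauerwald and Sun [3] and Berenbrink et al. [4] reach constant discrepancy within a constant multiple of the spectral time bound. The latter obtain discrepancy $3$ on every connected graph. These results do not identify leading constants.

For divisible load on the complete graph, Chatterjee, Diaconis, Sly, and Zhang [5] prove cutoff in $L^1$ at $\frac12n\log_2n$ steps. Our marking process in Section 2.4 adapts their comparison with a fragmentation process. The rates $\lambda(p)$ are the moment exponents of Ben-Naim and Krapivsky [6] for the mean-field equation with divisible load. The special role of $p=3$ corresponds to the $x^{-4}$ tail of its self-similar solution, found by Baldassarri, Marini Bettolo Marconi, and Puglisi [7]. Our problem concerns the extreme loads of a finite system with rounding. The rounding changes the leading constant through the constraint $\lambda(p)\le\gamma$.

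### 1.1 Model and Notation

The state is a load vector $\ell\in\mathbb Z^n$. A step picks a uniformly random ordered pair $(u,v)$ of distinct nodes and gives them the loads $\lceil(\ell_u+\ell_v)/2\rceil$ and $\lfloor(\ell_u+\ell_v)/2\rfloor$. The *discrepancy* is the maximum load minus the minimum load, and $\Delta\ge3$ is an upper bound on its initial value. As observed in [1], the vector $-\ell$ evolves by the same law. Throughout, $n$ exceeds a sufficiently large absolute constant.

We write $\langle\cdot\rangle$ for the average over all nodes and $x_+=\max\{x,0\}$. Set

$$
z=\ell-\varnothing,\qquad M_p=\langle|z|^p\rangle,\qquad L=\ln n,\qquad D=\ln\Delta,\qquad t_0=4D,\qquad a(t)=\max\{\Delta e^{-t/4},1\}.
$$

Let $p_*$ be a minimizer in (1), and let $p_*=3$ if $\gamma\le3/4$. For $\gamma>3/4$, the derivative of the minimized function at $p_*$ has the sign of

$$
D-\tau(\gamma)\,2^{1-p_*}\ln2.\tag{2}
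$$

If $p_*>3$, then (2) is nonpositive. Since $\tau(\gamma)\le\frac43L+4D$, this gives $2^{p_*-1}\le L/D+3$ and $D<\frac{\ln2}{3(1-\ln2)}L<0.753L$. Hence $p_*=O(\log\log n)$ always, $p_*=O(1)$ for $\Delta=n^{\Omega(1)}$, and $p_*=3$ for $\Delta\ge n^{0.753}$.

The proofs use continuous *time*: every ordered pair has a Poisson clock of rate $1/(2n)$, so any two nodes meet at rate $1/n$. The number $Z$ of *steps* by time $t$ is Poisson with mean $\mu=(n-1)t/2$. The standard bound $\Pr[|Z-\mu|>\sqrt{2\mu x}+x]\le2e^{-x}$ and the inequality $\sqrt{ntx}\le(t+nx)/2$ give

$$
\Pr\big[\tfrac n2t-t-nx\le Z\le\tfrac n2t+nx\big]\ge1-2e^{-x}.\tag{3}
$$

The *drift* $\mathcal DG$ of a quantity $G$ is its time derivative between rings plus the sum, over all clocks, of rate times jump. All our quantities are bounded on bounded time intervals, and $G(t)-\int^t\mathcal DG$ is a martingale by Dynkin's formula. We also use Ville's inequality: a nonnegative supermartingale with initial expectation $y$ ever reaches $x$ with probability at most $y/x$.

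For a function $f$ on the integers let $\delta_f(x,y)=f(\lceil\frac{x+y}2\rceil)+f(\lfloor\frac{x+y}2\rfloor)-f(x)-f(y)$. Since $\delta_f(x,x)=0$,

$$
\mathcal D\langle f(\ell)\rangle=\frac1{2n^2}\sum_{u,v}\delta_f(\ell_u,\ell_v).\tag{4}
$$

For convex $f$ we have $\delta_f\le0$, so $\langle f(\ell)\rangle$ never increases. For $f(x)=(x-\varnothing)^2$ we have $\delta_f(x,y)=-\frac12\big((x-y)^2-\mathbf 1_{x+y\text{ odd}}\big)$, as in [1]. If $q$ is the fraction of odd loads, this yields

$$
\mathcal DM_2=-\tfrac12M_2+\tfrac12q(1-q),\qquad\text{and thus}\qquad\mathbb E\,M_2(t)\le\Delta^2e^{-t/2}+\tfrac14.\tag{5}
$$

## 2 Analysis

The upper bound has two phases. Phase 1 follows the moments $M_p$ until time $t_0$, when a typical load is within a constant of the average. Phase 2 shows that a one-sided version of $M_p$ then decays at a rate close to $\lambda(p)$, despite the rounding.

The lower bound has three phases. First, the typical deviation shrinks no faster than $a(t)$. Second, some large loads are halved unusually slowly. Third, the remaining excess tokens wait for a partner with room for them. The two bounds meet and give the following theorem.

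**Theorem 1.** *Let $T$ be the number of steps until almost perfect balance. Let $R=np_*\ln\ln(n\Delta)$, with $p_*$ taken for $\gamma=1-\alpha$.*

**(a)** *For every initial vector of discrepancy at most $\Delta$, with probability $1-O(1/\ln n)$,*
$$T\le\tfrac n2\tau(1-\alpha)+O(R).$$
*Moreover, for every fixed $\varepsilon>0$ we have $T\le(1+\varepsilon)\frac n2\tau(1-\alpha)$ with probability $1-n^{-\Omega(1)}$.*

**(b)** *Let $\Delta\le\exp(n^{1/60})$. For every residue of $m$ modulo $n$ there is an initial vector of discrepancy at most $\Delta$ such that, with probability $1-O(1/\ln n)$,*
$$T\ge\tfrac n2\tau(1-\alpha)-O(R).$$

**(c)** *Let $\alpha\ge1/\ln n$. The first bound of (a) and statement (b) also hold for the number of steps until discrepancy $1$, with $\tau(\alpha)$ in place of $\tau(1-\alpha)$ and with $R=n\ln\ln(n\Delta)/\alpha$.*

In (a) and (b) the error is of lower order, because $\tau\ge\ln(n\Delta)$. For $\Delta=n^{\Theta(1)}$ it is $O(n\log\log n)$.

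Some limit on $\Delta$ is necessary in (b). If $n$ is a power of two, balancing once along each dimension of a hypercube leaves discrepancy at most $\log_2n$. The waiting time for this sequence of steps does not depend on $\Delta$.

We derive Theorem 1 from a statement about the maximum load. It also shows that the lower bound holds for every initial vector with sufficiently many heavy nodes.

**Theorem 2.** *Let $k>\varnothing$ be an integer, let $\gamma=\min\{1,k-\varnothing\}$, and let $K\ge\max\{\ln(n\Delta),1/\gamma\}$. Let $T_k$ be the number of steps until all loads are at most $k$. Each of the following holds with probability $1-O(1/K)$, with absolute implied constants.*

**(a)** *For every initial vector of discrepancy at most $\Delta$,*
$$T_k\le\tfrac n2\tau(\gamma)+O(np_*\ln K/\gamma).$$

**(b)** *Suppose in addition that $K\le n^{1/50}$, that $k-\varnothing\le K$, and that at least $n/K$ nodes start with load at least $k+\Delta/K$. Then*
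$$T_k\ge\tfrac n2\tau(\gamma)-O(np_*\ln K/\gamma).$$

From now on $k$, $\gamma$, and $K$ are as in Theorem 2. Since $K\ge\ln n$, we may assume that $K$ exceeds any absolute constant.

### 2.1 Phase 1: Decay of the Moments

The concave function $\lambda(p)$ equals $p/4$ at $p=2$ and $p=3$. Hence $\kappa=\min\{\lambda(p),p/4\}$ equals $p/4$ for $2\le p\le3$ and equals $\lambda(p)$ for $p\ge3$.

**Lemma 3.** *For $p\ge2$ and $0\le t\le t_0$,*
$$\mathbb E\big[M_p(t)^{2/p}\big]\le(1+2pt)\,\Delta^2e^{-2\kappa t/p}.$$

*Proof.* We expand the effect of one meeting to second order. The first-order terms cancel on average, and the rest is controlled by $M_2$.

Let $f(x)=|x|^p$, and let $x,y$ be the centered loads of the two nodes, with $|y|\le|x|$. Taylor's theorem gives
$$f(x+y)\le f(x)+f'(x)y+\tfrac{p^2}2(2|x|)^{p-2}y^2.$$
We add the nonnegative quantity $f(y)+f'(y)x+p|y|^{p-2}x^2$ to the right side and multiply by $2^{1-p}$. This gives
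$$2f\big(\tfrac{x+y}2\big)\le2^{1-p}\big(f(x)+f(y)+f'(x)y+f'(y)x\big)+\tfrac{p^2}4\big(|x|^{p-2}y^2+|y|^{p-2}x^2\big),$$
which is symmetric in $x$ and $y$.

The new centered loads are $\frac{x+y}2\pm\epsilon$ with $\epsilon\in\{0,\frac12\}$, and they lie between $x$ and $y$. Rounding therefore adds at most $\frac14$ times the maximum of $f''$ on that interval, which is at most $\frac{p^2}4(|x|^{p-2}+|y|^{p-2})$.

We insert these bounds into (4). The terms with $f'$ vanish because $\langle z\rangle=0$. Using $M_{p-2}\le M_p^{1-2/p}$, we get
$$\mathcal DM_p\le-\lambda(p)M_p+\tfrac{p^2}4(M_2+1)M_p^{1-2/p}.$$
The quantity $Y=M_p^{2/p}$ is a concave function of $M_p$, so
$$\mathcal DY\le-\tfrac{2\kappa}pY+\tfrac p2(M_2+1).$$
This also holds if $M_p=0$, since the state is then constant. For $t\le t_0$, (5) gives $\mathbb EM_2(t)+1\le3\Delta^2e^{-t/2}\le3\Delta^2e^{-2\kappa t/p}$. Thus $e^{2\kappa t/p}\,\mathbb EY(t)$ starts at a value at most $\Delta^2$ and has derivative at most $2p\Delta^2$. ∎

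### 2.2 Phase 2: Removing the Outliers

We first show that after time $t_0$ most loads equal $\lfloor\varnothing\rfloor$ or $\lfloor\varnothing\rfloor+1$. Let $x=\ell-\lfloor\varnothing\rfloor$, and define
$$\psi=\langle x(x-1)\rangle,\qquad\bar\psi=\min\{\psi,1\}.$$
The potential $\psi$ is nonnegative and never increases. Let $\pi$ be the fraction of nodes with load at most $k-1$. Then

$$
\langle\mathbf 1_{\ell>k}\rangle\le\bar\psi\qquad\text{and}\qquad|\pi-\gamma|\le\bar\psi.\tag{6}
$$

Both left sides are at most $1$, and the first inequality follows from $\mathbf 1_{x\ge2}\le x(x-1)$. So does the second if $k\ge\lfloor\varnothing\rfloor+2$, since then $\gamma=1$. If $k=\lfloor\varnothing\rfloor+1$, then $\pi-\gamma=\langle\mathbf 1_{x\le0}-1+x\rangle$, and $|\mathbf 1_{x\le0}-1+x|\le x(x-1)$ for all integers $x$.

**Lemma 4.** *With probability at least $1-2/K$ we have $\int_{t_0}^{t_0+K^3}\bar\psi\,dt\le17\ln K$.*

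*Proof.* Let $\varphi=\langle x\rangle\in[0,1)$, so that $\psi=M_2-\varphi(1-\varphi)$. In (5) we may take $q$ to be the fraction of nodes with odd $x$. Since $|x-\mathbf 1_{x\text{ odd}}|\le x(x-1)$, the number $d=|q-\varphi|$ is at most $\psi$. Also,
$$q(1-q)-\varphi(1-\varphi)=(q-\varphi)(1-q-\varphi)\le d(1-d).$$
Hence $\mathcal D\psi\le-\frac12(\psi-d(1-d))$. This is at most $-\psi^2/2$ if $\psi\le1/2$, and at most $-\psi/4$ otherwise. In both cases $\mathcal D\psi\le-\psi\bar\psi/4$.

It follows that $\psi(t)\exp(\frac14\int_{t_0}^t\bar\psi)$ is a supermartingale for $t\ge t_0$. Its initial expectation is at most $5/4$ by (5), so it stays below $K$ with probability at least $1-2/K$. In that event the integral is at most $16\ln K$ as long as $\psi\ge K^{-3}$. The rest of the interval contributes at most $1$. ∎

The next lemma is the source of the constraint $\lambda(p)\le\gamma$ in (1).

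**Lemma 5.** *Let $p>1$ satisfy $\lambda:=\lambda(p)\le\gamma$, and let $F=\sum_u(\ell_u-k)_+^p$. Then $\mathcal DF\le-(\lambda-\bar\psi)F$.*

*Proof.* Shift all loads so that $k=0$, and let $f(x)=x_+^p$. No meeting increases $F$, so it suffices to count meetings between a load $x\ge1$ and a load $y\le0$. For these, $\delta_f(x,y)$ is nondecreasing in $y$.

Put $g_0=-\delta_f(x,0)$ and $g_1=-\delta_f(x,-1)$, so that $0\le g_0\le g_1\le f(x)$. By (6), a node of load $x$ decreases $F$ at rate at least
$$\langle\mathbf 1_{\ell\le0}\rangle g_0+\pi(g_1-g_0)\ge(1-\bar\psi)g_0+(\lambda-\bar\psi)(g_1-g_0)\ge(1-\lambda)g_0+\lambda g_1-\bar\psi f(x).$$
It remains to show that $(1-\lambda)g_0+\lambda g_1\ge f(x)-2f(x/2)=\lambda f(x)$.

For even $x$ this follows from $g_1\ge g_0=f(x)-2f(x/2)$. For odd $x$, put $\xi=1/x$. Then
$$(1-\lambda)g_0+\lambda g_1=f(x)-f(x/2)\big[(1-\lambda)(1+\xi)^p+(1+\lambda)(1-\xi)^p\big].$$
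The bracket is convex in $\xi\in[0,1]$ and equals $2$ at both endpoints, so it is at most $2$. ∎

Define $\tau_p=t_0+L/\lambda(p)$ for $1<p\le3$ and $\tau_p=(L+pD)/\lambda(p)$ for $p\ge3$.

**Lemma 6.** *Let $1<p\le K$ and $1/K\le\lambda(p)\le\gamma$. With probability at least $1-4/K$, all loads are at most $k$ at time $t=\tau_p+20p\ln K/\lambda(p)$.*

*Proof.* Write $\lambda=\lambda(p)$. For $p\ge2$ we use Lemma 3, Markov's inequality, and $1+2pt_0\le K^3$. They show that $M_p(t_0)\le K^{2p}\Delta^{p-4\kappa}$ with probability at least $1-1/K$. For $p<2$, the case $p=2$ gives $M_p(t_0)\le M_2(t_0)^{p/2}\le K^{2p}$ with the same probability. Since $k>\varnothing$, in all cases
$$F(t_0)\le nM_p(t_0)\le K^{2p}e^{\lambda(\tau_p-t_0)}.$$

By Lemma 5, $F(t)\exp\int_{t_0}^t(\lambda-\bar\psi)$ is a supermartingale. It is therefore at most $KF(t_0)$ with probability at least $1-1/K$. The assumptions on $p$ give $t-t_0=O(K^2)$, so Lemma 4 covers $[t_0,t]$. If all three events occur, then $F(t)\le K^{1+2p+17-20p}<1$. As loads are integers, $F(t)=0$. ∎

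*Proof of Theorem 2(a).* If $\gamma>3/4$, take $p=p_*$. Otherwise take the $p\le3$ with $\lambda(p)=\gamma$. In both cases $\tau_p=\tau(\gamma)$ and $\lambda(p)\ge\frac34\gamma$. The claim follows from Lemma 6 and (3) with $x=\ln K$. ∎

### 2.3 Lower Bound, Phase 1: Many Nodes Stay Heavy

In Sections 2.3 to 2.5 we assume the hypotheses of Theorem 2(b). Let $\zeta$ be the first time at which $M_{5/2}(t)^{4/5}>K^4a(t)^2$. For $t<\zeta$,

$$
M_2(t)\le K^4a(t)^2\qquad\text{and}\qquad M_{5/2}(t)\le K^5a(t)^{5/2}.\tag{7}
$$

We have $\Pr[\zeta<\infty]\le1/K$. Indeed, there are at most $5K$ integer times in $[0,t_0]$. At each of them, Lemma 3 shows that $M_{5/2}^{4/5}>K^4a^2/2$ has probability at most $42/K^3$. Monotonicity of $M_{5/2}$ covers all other times.

To show concentration we use a fractional moment of the jumps, in the manner of von Bahr and Esseen [8].

**Lemma 7.** *Fix times $t'\le t''$ and condition on a history up to $t'$ with $\zeta>t'$. Suppose that $G(t')=G_0>0$ and that $\mathcal DG\ge0$ on $[t',t'']$ before $\zeta$. Let $\Gamma$ be the sum over all clocks of rate times $|\text{jump of }G|^{5/4}$. Then*
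$$\Pr[G(t'')\le G_0/2,\ \zeta=\infty]\le3G_0^{-5/4}\;\mathbb E\int_{t'}^{t''\wedge\zeta}\Gamma\,dt.$$

*Proof.* The function $\chi(y)=(G_0-y)_+^{5/4}$ satisfies $\chi'\le0$ and $|\chi'(y+h)-\chi'(y)|\le\frac54|h|^{1/4}$. Hence $\chi(y+h)\le\chi(y)+\chi'(y)h+|h|^{5/4}$. Before $\zeta$ this gives $\mathcal D\chi(G)\le\chi'(G)\,\mathcal DG+\Gamma\le\Gamma$. Now apply Dynkin's formula and Markov's inequality to $\chi(G(t''\wedge\zeta))$. ∎

**Lemma 8.** *Let $t_1=0$ or $0<t_1\le t_0-88\ln K$. With probability $1-O(1/K)$, at least $n/K^{44}$ nodes have load at least $k+a(t_1)/K^{21}$ at time $t_1$.*

*Proof.* For $t_1=0$ this follows from the hypothesis. Otherwise we show that $M_2$ stays large, and then use (7) to see that it cannot be concentrated on a few nodes.

Let $G=M_2/a^2$ on $[0,t_1]$. Then $G(0)\ge K^{-3}$ by hypothesis, and $\mathcal DG\ge0$ by (5). A meeting of $u$ and $v$ changes $M_2$ by at most $(z_u^2+z_v^2)/n$. Before $\zeta$ we therefore have
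$$\Gamma\le2n^{-1/4}M_{5/2}/a^{5/2}\le2n^{-1/4}K^5.$$
Since $t_1\le4K$ and $n\ge K^{50}$, the bound in Lemma 7 is at most $24K^{39/4}n^{-1/4}\le1/K$. So, with probability $1-O(1/K)$, both (7) and $M_2\ge a^2/(2K^3)$ hold at time $t_1$, where $a=a(t_1)$.

Hölder's inequality now gives $M_1\ge M_2^3/M_{5/2}^2\ge a/(8K^{19})$. Since $\langle z\rangle=0$, we get $\langle z_+\rangle=M_1/2\ge2a/K^{20}$. Let $\nu$ be the fraction of nodes with $z\ge a/K^{20}$. These nodes contribute at least $a/K^{20}$ to $\langle z_+\rangle$, so Cauchy–Schwarz gives $a/K^{20}\le\sqrt{\nu M_2}$. Thus $\nu\ge K^{-44}$.

Finally, $a\ge K^{22}$ and $k-\varnothing\le K$ imply $\varnothing+a/K^{20}\ge k+a/K^{21}$. ∎

### 2.4 Lower Bound, Phase 2: Slow Halving

When a heavy node meets a typical node, the result is two nodes with about half the excess each. We follow the lines of descent in which this happens at the low rate $\rho$. For $p\ge3$ put
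$$\rho=2^{1-p}\le\tfrac14,\qquad\eta=\lambda(p)-p\rho\ln2=1-\rho(1+p\ln2),\qquad b=104\ln K.$$
The number $\eta$ increases with $p$ and exceeds $1/5$ at $p=3$.

**Lemma 9.** *Let $t_1$ be as in Lemma 8. Let $s\ge0$ satisfy $2^{\rho s}\le a(t_1)$ and $ne^{-\eta s}\ge K^{420p}$. With probability $1-O(1/K)$, at least $ne^{-\eta s}K^{-100p}$ nodes have load above $k$ at time $t_1+b+s$.*

*Proof.* We place marks that certify a load above $k$. We then weight each mark by its expected number of final descendants in an idealized branching process, and apply Lemma 7 to the total weight.

Condition on a history up to $t_1$ in which $\zeta>t_1$ and the event of Lemma 8 occurs. In this proof we measure time from $t_1+b$, so that $t\in[-b,s]$. Set
$$A=a(t_1)/K^{21},\qquad J=\max\{0,\lfloor\rho s-40\ln K\rfloor\},\qquad\theta(t)=K^3a(t_1+b+t).$$
The assumptions give $J\le\rho s\le2K$ and $s\le5L$, so $s+b\le6K$. If $J\ge1$, then $A2^{-J}\ge K^{40\ln2-21}\ge K^5$. Since $e^{3/4}>2$, it follows for $J\ge1$ that

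$$
\theta(t)=\max\{AK^{-2}e^{-t/4},K^3\}\le A2^{-j}/K^2\qquad\text{for }0\le j\le J\text{ and }t\ge3j.\tag{8}
$$

Call a node *good* at time $t$ if its load is within $\theta(t)$ of $k$. We have $\langle(\ell-k)^2\rangle\le M_2+K^2$. By (7) and Markov's inequality, the fraction of good nodes before $\zeta$ is at least $\beta=1-2/K^2$.

*The marks.* At time $-b$, give a mark of generation $0$ to $N_0=\lceil n/K^{44}\rceil$ nodes of load at least $k+A$. If a node of generation $j<J$ meets an unmarked good node at a time $t\ge3(j+1)$, both become marked with generation $j+1$. In every other meeting, the participants lose any marks they have.

We claim that a node of generation $j$ has load at least $k+h_j$, where
$$h_j=A2^{-j}\big(1-\tfrac j{4K}\big)\ge A2^{-j}/2.$$
This holds for $j=0$. After a split of generation $j$, both loads are at least $k+(h_j-\theta(t)-1)/2$. By (8),
$$\tfrac12(\theta(t)+1)\le A2^{-j}/(8K)=h_j/2-h_{j+1},$$
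which proves the claim.

In particular, all marked nodes have load above $k$. Moreover, if $J\ge1$ and $t\ge0$, then (8) shows that no marked node is good. So, before $\zeta$, a mark that is allowed to split does so at rate at least $\beta$.

*The weights.* Let $V(t,j)$ be the volume of the set
$$\{(\sigma_{j+1},\dots,\sigma_J):t<\sigma_{j+1}<\dots<\sigma_J<s,\ \sigma_i\ge3i\text{ for all }i\},$$
with $V(t,J)=1$. Define $w(t,j)=e^{-(s-t)}(2\beta)^{J-j}V(t,j)$ and $w(t,J+1)=0$. Except at finitely many times,
$$\partial_tw(t,j)=w(t,j)-2\beta\,\mathbf 1_{t\ge3(j+1)}\,w(t,j+1).$$
Let $G(t)$ be the sum of $w(t,j)$ over all marks, where $j$ is the generation of the mark. Each node takes part in meetings at rate at most $1$, so $\mathcal DG\ge0$ before $\zeta$. The final value $G(s)$ is the number of marks of generation $J$.

*The initial value.* For $J\ge1$ and $s\ge3J$, the volume $V(-b,0)$ equals $P_J(s)=(s-3J)s^{J-1}/J!$. This formula of Daniels [9] follows by induction from $P_0=1$, $P_J'=P_{J-1}$, and $P_J(3J)=0$. As $J\le s/4$, the volume is at least $s^J/(4\,J!)$.

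We now use $\beta^J\ge1/2$, together with $J!\le e\sqrt J(J/e)^J$ and $2s/J\ge2^p$ for $J\ge1$. These give
$$G_0:=G(-b)\ge N_0\,e^{-s}K^{-105}(e2^p)^J,$$
which is also true for $J=0$. Put $X=N_0e^{-\eta s}$, so that $X\ge K^{405p}$. Since $J\ge\rho s-41\ln K$ and $105+41(1+p\ln2)\le78p$, we obtain

$$
G_0\ge XK^{-78p}.\tag{9}
$$

*The jumps.* Write $i=J-j$ and $y=s-t$. For every $p'>1$, the inequality $(2^{1-p'}y)^i/i!\le\exp(2^{1-p'}y)$ gives
$$w(t,j)\le e^{-y}(2y)^i/i!\le2^{p'i}e^{-\lambda(p')y}.$$
Let $\bar w(t,j)=2^{pi}e^{-\lambda(p)y}$. Taking $p'=p$ shows $w\le\bar w$. Taking $p'=2$ shows $w^{p/2}\le2^{pi}e^{-py/4}\le\bar w$, because $\lambda(p)\le p/4$ for $p\ge3$. As $1\le5/4\le p/2$, we conclude that $w^{5/4}\le\bar w$.

Let $H$ be the sum of $\bar w$ over all marks. A meeting either erases at most two marks or replaces one mark by two of the next generation. Since $\bar w$ decreases in $j$, it follows that $\Gamma\le3H$.

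Each meeting of a marked node multiplies its contribution to $H$ by at most $2^{1-p}=1-\lambda(p)$. Therefore
$$\mathcal DH\le\lambda(p)H-\tfrac{n-1}n\lambda(p)H\le H/n.$$
Also $H(-b)\le N_02^{p\rho s}e^{-\lambda(p)s}=X$. Thus $\mathbb EH(t)\le2X$ on $[-b,s]$, and $\mathbb E\int\Gamma\le36KX$.

By (9), the bound in Lemma 7 is at most $108K^{1+97.5p}X^{-1/4}\le1/K$. So, with probability $1-O(1/K)$ overall, the final number of marks is at least $G_0/2\ge ne^{-\eta s}K^{-100p}$. ∎

### 2.5 Lower Bound, Phase 3: The Last Excess Tokens

Let $N(t)$ be the number of nodes with load above $k$.

**Lemma 10.** *Condition on a history up to a time $t_2$ with $N(t_2)>K$. With probability at least $1-e^{-K}$, we have $N(t)>0$ for all $t\ge t_2$ with $\int_{t_2}^t\pi<\ln(N(t_2)/K)$.*

*Proof.* The count $N$ can decrease only when a load above $k$ meets a load below $k$, and then only by one. Such meetings occur at rate $N\pi$. Let $h(t)=\frac K{N(t_2)}\exp\int_{t_2}^t\pi$. While $h<1$ and $N\ge1$,
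$$\mathcal D(1-h)^N\le-N\pi h(1-h)^{N-1}+N\pi\big((1-h)^{N-1}-(1-h)^N\big)=0.$$
So $(1-h)^N$, stopped when $h=1$ or $N=0$, is a supermartingale. It starts at a value at most $e^{-K}$, and it equals $1$ if $N$ reaches $0$ while $h<1$. Ville's inequality gives the claim. ∎

It remains to choose the lengths of the three phases.

*Proof of Theorem 2(b).* Let $p=p_*$ and $\tau=\tau(\gamma)$. We first find $s_0\in[0,t_0]$ and $s_1,s_2\ge0$ with

$$
s_0+s_1+s_2=\tau,\qquad\rho s_1\ln2=D-s_0/4,\qquad\eta s_1+\gamma s_2=L.\tag{10}
$$

- If $\gamma\le3/4$, take $(s_0,s_1,s_2)=(t_0,0,L/\gamma)$.

- If $\gamma>3/4$ and (2) is positive, then $p=3$ and $\tau=\frac43L+t_0$. The function $D-s_0/4-(\tau-s_0)\rho\ln2$ is positive at $s_0=0$ and negative at $s_0=t_0$. Let $s_0$ be its zero, $s_1=\tau-s_0$, and $s_2=0$. Then $\eta s_1=\frac34s_1-3(D-s_0/4)=L$.

- If $\gamma>3/4$ and (2) is nonpositive, take $s_0=0$, $s_1=D/(\rho\ln2)\le\tau$, and $s_2=\tau-s_1$. If $s_2>0$, then (2) is negative, and minimality forces $\lambda(p)=\gamma$. In either case $\eta s_1+\gamma s_2=\lambda(p)\tau-pD=L$.

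The middle equation of (10) says that $2^{\rho s_1}=a(s_0)$. Since $\rho\ln2<1/4$, it also gives $s_0+s_1\ge t_0$.

Put $t_1=(s_0-88\ln K)_+$ and $B=2100p\ln K$. We show that, with probability $1-O(1/K)$, some load exceeds $k$ at a time at least $\tau-3B/\gamma$.

*Case 1: $\gamma s_2\ge B$.* Lemma 9 applies with $s=s_1$, because $ne^{-\eta s_1}=e^{\gamma s_2}$. At time $t_2=t_1+b+s_1\ge s_0+s_1\ge t_0$ it gives
$$\ln(N(t_2)/K)\ge\gamma s_2-101p\ln K.$$
Let $t=t_2+s_2-B/\gamma$. Then $\tau-B/\gamma\le t\le t_0+b+5L+L/\gamma\le t_0+K^3$. By (6) and Lemma 4,
$$\int_{t_2}^t\pi\le\gamma s_2-B+17\ln K<\gamma s_2-101p\ln K.$$
Lemma 10 now gives $N(t)>0$.

*Case 2: $\gamma s_2<B\le s_1$.* Lemma 9 applies with $s=s_1-B$, because $ne^{-\eta s}\ge e^{\eta B}\ge K^{420p}$. It gives a load above $k$ at time $t_1+b+s\ge\tau-2B/\gamma$.

*Case 3: $\gamma s_2<B$ and $s_1<B$.* Lemma 8 gives a load above $k$ at time $t_1\ge\tau-3B/\gamma$.

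The maximum load never increases, and $\tau\le K^3\le n$. Hence (3) with $x=\ln K$ turns this into the claimed bound on $T_k$. ∎

*Proof of Theorem 1.* After negating the loads if necessary, we have $\varnothing=r+\alpha$, where $r$ is the rounded average. Let $K=\ln(n\Delta)$.

(a) Almost perfect balance means $\ell\le r+1$ and $-\ell\le-r+1$. These two targets have $\gamma=1-\alpha$ and $\gamma=1$, respectively. The exponent $p$ chosen for the first in the proof of Theorem 2(a) is therefore admissible in Lemma 6 for both. A union bound and (3) give the first claim.

For the second claim, fix $p_\varepsilon\ge3$ with $1/\lambda(p_\varepsilon)\le1+\varepsilon/2$, and replace $p$ by $\min\{p,p_\varepsilon\}$. Then $\tau_p\le(1+\varepsilon/2)\tau(1-\alpha)$. Now apply Lemma 6 and (3) with $K=\max\{\ln(n\Delta),n^c\}$ for a sufficiently small $c=c(\varepsilon)>0$.

(b) Start from the vector with loads in $\{r,r+1\}$ and average $\varnothing$. At least $n/2$ of its nodes have load $r$. Let $d=\lfloor\Delta/3\rfloor\ge\max\{1,\Delta/6\}$. Choose $3\lfloor n/6\rfloor$ nodes of load $r$, raise one third of them by $2d$, and lower the others by $d$.

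The average is unchanged, the discrepancy is at most $\Delta$, and $\lfloor n/6\rfloor$ nodes have load at least $r+1+d$. Since $K\le n^{1/50}$, Theorem 2(b) applies with $k=r+1$. Adding one integer to all loads makes them nonnegative without changing $T$ or the residue of $m$.

(c) Discrepancy $1$ means $\ell\le r+1$ and $-\ell\le-r$. These targets have $\gamma=1-\alpha\ge\alpha$ and $\gamma=\alpha\ge1/K$. For the upper bound, apply Lemma 6 to both with $\lambda(p)=\alpha$, and then (3). For the lower bound, apply Theorem 2(b) with $k=-r$ to the negative of the vector from (b). ∎
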